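\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}_\eta}
\newcommand{\Hm}{\mathcal{H}}

\title{\bf Space Partitioning from Noise-Free Regression Data: the Minimax Exponent and a Threshold for Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression mean shift groups sample points by the mode to which gradient ascent leads them. We determine how accurate such a partition can be in the most favorable case, when the responses carry no noise. For a function of smoothness $\beta\geq5/2$ observed at $n$ independent random points in dimension $d\geq2$, no method has a worst-case fraction of mislabeled points below $n^{-a+o(1)}$, where
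\[
a=\frac{(\beta-1)(2\beta+d)}{d\,(2\beta+d-1)}.
\]
We attain this rate for Morse--Smale functions whose saddles satisfy an eigenvalue condition. It is polynomially faster than the best rate for the modes, and than the rate of every deterministic design. For such functions in the plane, all sample points can be labeled correctly if $\beta>1+\sqrt3$, and this is impossible if $\beta<1+\sqrt3$.
\end{abstract}

\section{Introduction}

The regression mean shift algorithm of Qiao and Shehu (2021) moves each sample point uphill on a kernel estimate of a regression function $r$, and groups the points that arrive at the same place. It carries the modal clustering of Fukunaga and Hostetler (1975) over to regression, and its target is the partition of the input space into basins of attraction (see Chac\'on, 2015). When $r$ has three derivatives, Qiao and Shehu show that the modes are estimated at the rate $n^{-2/(d+6)}\sqrt{\log n}$ under any law of the centered, independent noise. They give no rate for the partition, and their rate does not improve when the noise disappears. Yet in their main application the response is the energy of a protein structure, which is computed and not measured. In this paper we find the limit on the accuracy of the partition that no noise law can overcome, and show that it is reached without noise.

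There is a natural guess for this limit. A function of H\"older smoothness $\beta$ is recovered from $n$ exact values at the rate $n^{-\beta/d}$, up to logarithms (see Bauer et al., 2017), and its gradient and modes at the rate $n^{-(\beta-1)/d}$. Chen et al.\ (2017) bound the displacement of the basin boundaries by the uniform error of the gradient, under a condition on the Hessian along the boundaries. Together these give $n^{-(\beta-1)/d}$ for the partition, which is the best bound we can extract from the literature. It turns out that this cannot be improved with any deterministic design, but can be with a random one.

Three ideas from earlier work enter our arguments. First, errors average out along an integral curve. This was shown for noisy vector fields by Koltchinskii et al.\ (2007), with lower bounds by Sakhanenko (2010); for inference on gradient lines see Arias-Castro and Qiao (2026). Second, applying Monte Carlo to the residuals of an interpolant beats deterministic quadrature. This is due to Bakhvalov (1959), and was extended to integrals with a parameter by Heinrich and Sindambiwe (1999), who are free to choose their nodes. Third, a random smooth function can imitate noise, as in the lower bounds for variance estimation of Wang et al.\ (2008) and Shen et al.\ (2020).

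We briefly explain the exponent. A basin boundary is made of integral curves. A perturbation of height $w^\beta$, on a tube of width $w$ around one of them, moves the boundary by $w^{\beta-1}$. About $nw^{d-1}$ sample points fall in the tube. At each of them, the variation of $r$ on the scale $n^{-1/d}$ of the sample spacing acts as a noise of size $n^{-\beta/d}$. The tube is therefore undetectable when
\begin{equation}\label{balance}
nw^{d-1}\big(w^\beta/n^{-\beta/d}\big)^2\ll1,\quad\text{that is,}\quad w^{\beta-1}\ll n^{-a}.
\end{equation}
Two difficulties stand between this calculation and a proof.
\begin{itemize}
\item[(1)] The imitation of noise is imperfect, because close sample points can be used to cancel it. In the plane this effect is of borderline size.
\item[(2)] The critical tube is much thinner than the sample spacing, so an optimal method must resolve a scale at which almost every kernel window is empty. Its errors are then amplified as the flow passes the saddles.
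\end{itemize}
For (1) we use random polynomials of high degree. For (2) we apply the estimator of Mack and M\"uller (1989), on which regression mean shift is built, to interpolation residuals with a bandwidth satisfying $nh^d\to0$. Our contributions are as follows.
\begin{itemize}
\item[1.] We prove the lower bound $n^{-a-o(1)}$ for every estimator and every noise law (Theorem~\ref{lower}), and the larger lower bound $n^{-(\beta-1)/d}$ for every deterministic design (Theorem~\ref{grid}).
\item[2.] We give an algorithm attaining the exponent $a$ under a condition on the saddles (Theorem~\ref{upper}), which cannot be dropped (Proposition~\ref{planar}).
\item[3.] We find the smoothness above which the sample can be partitioned without any error (Corollary~\ref{exact}).
\end{itemize}

The algorithm and the losses are defined in Section~\ref{sec:alg}, and the results are stated in Section~\ref{sec:theory}. Section~\ref{sec:disc} lists what remains open. Section~\ref{sec:proofs} and the appendix contain the proofs.

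\section{A Corrected Gradient Ascent Algorithm}\label{sec:alg}

We observe $Y_i=r(X_i)+\epsilon_i$, $i=1,\dots,n$, where the $X_i$ are i.i.d.\ with an unknown density $f$ on $\Omega=[0,1]^d$. The case of main interest is $\epsilon_i=0$. Throughout, $d\geq2$ and $\beta\geq5/2$. Let $\|\cdot\|_\beta$ be the H\"older norm on $\R^d$; for integer $\beta$ it requires Lipschitz derivatives of order $\beta-1$. We suppose that $\|r\|_\beta\leq L$, and put
\[
\gamma=\frac{\beta-1}{2\beta+d-1}<\frac12,\qquad a=\frac{\beta-1+\gamma}{d},\qquad \delta=\Big(\frac{\log^2n}{n}\Big)^{1/d}.
\]

Split the indices into two halves $I_1$ and $I_2$. Let $\wt r$ be any measurably chosen function with $\|\wt r\|_\beta\leq L$ and $|\wt r(X_i)-Y_i|\leq n^{-\beta/d}$ for $i\in I_1$, and let $\wt\phi_t$ be the flow of $\nabla\wt r$. Let $\wh f$ be the histogram of the first half with bins of side $1/\lceil n^{1/(d+2)}\rceil$, truncated below at $1/L$. Take a smooth kernel $K$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. The Mack--M\"uller estimator of $e=r-\wt r$ is
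\[
\wh e_h(x)=\frac1{|I_2|h^d}\sum_{i\in I_2}\frac{Y_i-\wt r(X_i)}{\wh f(X_i)}\,K\Big(\frac{x-X_i}{h}\Big).
\]
We let the bandwidth depend on the speed of the flow:
\begin{equation}\label{bandwidth}
\wt\ell(z)=\delta\vee\|\nabla\wt r(z)\|,\qquad h(z)=\delta\,\big(\delta/\wt\ell(z)\big)^{1/(2\beta+d-1)}.
\end{equation}

\paragraph{Corrected ascent algorithm.} Starting from $z_0=x$, iterate $z_{j+1}=\wh T(z_j)$, where
\begin{equation}\label{step}
\wh T(z)=\wt\phi_1(z)+\int_0^1D\wt\phi_{1-t}\big(\wt\phi_t(z)\big)\,\nabla\wh e_{h(z)}\big(\wt\phi_t(z)\big)\,dt
\end{equation}
and $D$ denotes the Jacobian matrix. Return $\wh m(x)=z_{\lceil\log^2n\rceil}$.

\begin{remark}
Away from the critical points we have $nh(z)^d\to0$, whereas the theory of Qiao and Shehu requires $nh^d\gtrsim|\log h|$. Thus $\wh e_h$ consists mostly of isolated spikes, and only its averages along curves are accurate. A Nadaraya--Watson estimator with this bandwidth would be $0/0$ at most points.
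\end{remark}

\subsection{Basins of Attraction and the Losses}

Let $\X$ be a compact set with smooth boundary in the interior of $\Omega$. Let $\phi_t$ be the flow of $\nabla r$, and call $m_r(x)=\lim_{t\to\infty}\phi_t(x)$ the destination of $x\in\X$. The basin of a mode is the set of points having it as their destination. We measure the risk near a reference function $r_0$, over
\[
\Rc=\{r:\ \|r\|_\beta\leq L,\ \|r-r_0\|_{C^2}\leq\eta\}.
\]
Fix $\varrho>0$ smaller than a third of the distance between any two modes of $r_0$. An estimator $\wh m$ \emph{mislabels} $x$ if $\|\wh m(x)-m_r(x)\|\geq\varrho$. Let $V$ be the volume of the mislabeled part of $\X$, and $N$ the number of mislabeled sample points in $\X$. The estimators in our lower bounds may know $r_0$ and $f$. Our algorithm uses only $\beta$ and $L$.

\section{Theoretical Analysis of the Partition Estimators}\label{sec:theory}

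We will use the following assumptions.

\medskip
Assumption {\bf A}: On $\Omega$, the density $f$ is $L$-Lipschitz and $f\geq1/L$.

Assumption {\bf M}: $\|r_0\|_\beta<L$, and $\nabla r_0$ points strictly into $\X$ along $\partial\X$. On $\X$ the function $r_0$ is Morse--Smale: its critical points are nondegenerate, and their stable and unstable manifolds meet transversally.

Assumption {\bf S}: $r_0$ has a \emph{separating saddle} in $\X$, that is, a critical point with exactly one positive Hessian eigenvalue whose two outgoing integral curves end at different modes.

Assumption {\bf E}: The $\epsilon_i$ are i.i.d.\ and independent of the design. Their law does not depend on $r$, but may depend on $n$.

Assumption {\bf E$_0$}: In addition to {\bf E}, $\E\epsilon_i=0$ and $|\epsilon_i|\leq n^{-\beta/d}$.

\medskip
Noise-free data satisfy {\bf E$_0$}. Given {\bf M}, standard Morse theory shows that {\bf S} holds whenever $\X$ is connected and contains at least two modes.

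\subsection{Lower Bounds}

\begin{theorem}\label{lower}
Under assumptions {\bf A}, {\bf M}, {\bf S} and {\bf E}, for every sufficiently small $\eta>0$, every $\varepsilon>0$ and all large $n$,
\[
\inf_{\wh m}\sup_{r\in\Rc}\E V\geq n^{-a-\varepsilon},\qquad
\inf_{\wh m}\sup_{r\in\Rc}\E N\geq n^{1-a-\varepsilon}.
\]
If $a<1$, then also $\sup_{\wh m}\inf_{r\in\Rc}\P(N=0)\to0$.
\end{theorem}

The theorem covers regression mean shift with any kernel, bandwidth and transformation of the responses. A grid, or any other fixed set of points, obeys a larger lower bound.

\begin{theorem}\label{grid}
Under assumptions {\bf M}, {\bf S} and {\bf E}, for every sufficiently small $\eta>0$ there is $c>0$ such that, for all large $n$ and all deterministic points $X_1,\dots,X_n$,
\[
\inf_{\wh m}\sup_{r\in\Rc}\E V\geq c\,n^{-(\beta-1)/d}.
\]
\end{theorem}

\subsection{Upper Bound}

We first bound the error of one step of the algorithm. Write $\ell(z)=\delta\vee\|\nabla r(z)\|$.

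\begin{lemma}\label{onestep}
Under assumptions {\bf A}, {\bf M} and {\bf E$_0$}, for small $\eta$ there is $C_1$ such that, uniformly over $r\in\Rc$, with probability $1-O(n^{-k})$ for every $k$,
\[
\|\wh T(z)-\phi_1(z)\|\leq C_1\delta^{\beta-1}\big(\delta/\ell(z)\big)^{\gamma}\quad\text{for all }z\in\X.
\]
\end{lemma}

Let $\lambda_1(x)\geq\dots\geq\lambda_d(x)$ be the eigenvalues of $\nabla^2r_0(x)$, and let $\Lambda(x)$ be the sum of the positive ones. Define
\begin{equation}\label{kappa}
\kappa=\min_\sigma\frac{\Lambda(\sigma)}{|\lambda_d(\sigma)|},\qquad\gamma_*=\gamma\wedge\kappa,\qquad a_*=\frac{\beta-1+\gamma_*}{d},
\end{equation}
where $\sigma$ ranges over the saddles of $r_0$ in $\X$, that is, the critical points with $\lambda_1>0>\lambda_d$. Note that $\kappa>0$.

\begin{theorem}\label{upper}
Under assumptions {\bf A}, {\bf M} and {\bf E$_0$}, for every $\varepsilon>0$ there is $\eta>0$ such that, for all large $n$, the corrected ascent algorithm satisfies
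\[
\sup_{r\in\Rc}\E V\leq n^{-a_*+\varepsilon},\qquad\sup_{r\in\Rc}\E N\leq n^{1-a_*+\varepsilon}.
\]
\end{theorem}

If $\kappa\geq\gamma$, then $a_*=a$ and Theorems~\ref{lower} and~\ref{upper} match. In the plane the exponent $a_*$ is also the right one when $\kappa<\gamma$, in the following sense.

\begin{proposition}\label{planar}
If $d=2$ and the minimum in \eqref{kappa} is attained at a separating saddle, then the two risk bounds of Theorem~\ref{lower} hold with $a_*$ in place of $a$.
\end{proposition}

\begin{remark}$\;$\\
a). For every Morse--Smale function we have $a_*>(\beta-1)/d$, so independent random points beat every deterministic design by a power of $n$. As in Monte Carlo integration, this is possible because $r$ is fixed before the design is drawn.\\
b). The modes enjoy no such gain. A bump of radius $cn^{-1/d}$ at a mode contains no sample point with probability at least $1/2$, and can move the mode by order $n^{-(\beta-1)/d}$. For $\beta=3$ and $d=2$, the rate $n^{-1/4}$ of Qiao and Shehu can thus improve at best to $n^{-1}$, while the partition has the rate $n^{-8/7+o(1)}$ when $\kappa\geq2/7$.\\
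c). At the level of exponents, exact responses are worth no more than responses with centered noise of size $n^{-\beta/d}$.
\end{remark}

\subsection{Exact Recovery}

The sign of $a-1$ is that of $2\beta^2-(d+2)\beta-d^2$, whose positive root is
\[
\beta_d=\frac{d+2+\sqrt{9d^2+4d+4}}{4}>d+\frac23.
\]
In particular $\beta_2=1+\sqrt3$. If $\beta>\beta_d$ and $\kappa\geq1/3$, then $a_*>1$. Since $\P(N\geq1)\leq\E N$, Theorems~\ref{lower} and~\ref{upper} give the following.

\begin{corollary}\label{exact}
Assume {\bf A}, {\bf M}, {\bf S}, {\bf E$_0$} and $\kappa\geq1/3$, and let $\eta$ be small enough. Then
\[
\lim_{n\to\infty}\ \sup_{\wh m}\inf_{r\in\Rc}\P(N=0)=
\begin{cases}1,&\beta>\beta_d,\\ 0,&\beta<\beta_d.\end{cases}
\]
\end{corollary}

For $\beta=3$, the smoothness used by Qiao and Shehu, no condition on $\kappa$ is needed: the limit is $1$ when $d=2$, and $0$ when $d\geq3$.

\section{Discussions}\label{sec:disc}

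We have found the minimax exponent for partitioning from exact responses at random points. Our bounds match up to factors $n^{o(1)}$, so they do not decide the case $\beta=\beta_d$. When $\kappa<\gamma$ we claim sharpness only in the setting of Proposition~\ref{planar}. The restriction $\beta\geq5/2$ makes second-order perturbations of the flow negligible, and we have not treated smaller $\beta$. Finally, our algorithm serves to establish the rate and is not a mean shift iteration. Whether the exponent can be reached by repeated weighted averaging of the sample points is left open.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line. They never depend on $n$ or on $r\in\Rc$. We use the local theory of hyperbolic equilibria as in Palis and de Melo (1982, Chapter~2). In the lower bounds we may take $\epsilon_i=0$, because the proofs allow randomized estimators, which can simulate the noise.

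\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
{\bf Step 1: coordinates.} Mollify $r_0$ to a function $r_1$ with bounded derivatives of all orders, $\|r_1\|_\beta<L$ and $\|r_1-r_0\|_{C^2}\leq\eta/2$. If the mollification is fine enough, $r_1$ has a separating saddle, leading to modes $m_\pm$ with $\|m_+-m_-\|>2\varrho$. Its local stable manifold $\Sigma$ is a smooth hypersurface. Pick a noncritical point $x_0\in\Sigma$. Near $x_0$, the two sides of $\Sigma$ flow to $m_+$ and $m_-$.

Choose smooth coordinates $z=(t,v,u)\in\R\times\R^{d-2}\times\R$, ranging over a box $[-2s_0,2s_0]^d$ centered at $x_0$, such that $t=r_1-r_1(x_0)$, the pair $(v,u)$ is constant along the integral curves of $r_1$, and $\{\pm u>0\}$ flows to $m_\pm$. For $d=2$ the variable $v$ is absent. Gradients are always taken in the original Euclidean metric.

For small $b$, let $g$ be smooth and supported in the slab
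\[
\mathcal S_b=\{0\leq t\leq s_0,\ \|v\|_\infty\leq s_0,\ |u|\leq b/2\},
\]
with $\|\nabla g\|\leq Cb^{\beta-1}$ and $\|\nabla^2g\|\leq Cb^{\beta-2}$. Follow the integral curve of $r=r_1+g$ from a point with $-s_0\leq t<0$, $\|v\|_\infty\leq s_0$ and $|u|\leq Cb^{\beta-1}$. Along it, $du/dt=\langle\nabla u,\nabla g\rangle/\langle\nabla r_1,\nabla r\rangle$, and likewise for $v$. So these two coordinates stay within $Cb^{\beta-1}$ of $(v,0)$. By the bound on $\nabla^2g$, the curve reaches $t=s_0$ with last coordinate
\begin{equation}\label{exit}
u_{\rm out}=u+\int_0^{s_0}\frac{\langle\nabla u,\nabla g\rangle}{\|\nabla r_1\|^2}(t',v,0)\,dt'+O(b^{2\beta-3}).
\end{equation}
Afterwards $r_1$ keeps increasing, so the curve never returns to $\mathcal S_b$. Its destination is $m_\pm$ according to the sign of $u_{\rm out}$.

By a \emph{cube} we mean a cube $Q\subset\mathcal S_b$ of side $b$ with center $z_Q=(t_Q,v_Q,0)\in b\mathbb Z^d$. Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. For a vector argument, $\chi$ denotes the product over the coordinates.

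\medskip
{\bf Step 2: a prior.} Choose $a'$ with $a<a'<(a+\varepsilon)\wedge\frac{\beta-1/2}{d}$, and with $a'<1$ if $a<1$. Define $w$ by $w^{\beta-1}=n^{-a'}$. The first expression in \eqref{balance} is then a negative power of $n$. Hence we can take $b=n^{-1/d-\iota}$ with $\iota>0$ small, then $p<1$ close to $1$, and then a large integer $J$, so that
\begin{equation}\label{choice}
w=o(b),\qquad b^{\beta-1/2}=o(w^{\beta-1}),\qquad nw^{d-1}\big[(w/b)^{2\beta p}+(nb^d)^{J+1}\big]\to0.
\end{equation}
Let $v_k$ run over the points of $w\mathbb Z^{d-2}$ within sup-distance $b/8$ of some $v_Q$. Put $\chi_b(t)=\sum\chi(2(t-t_Q)/b)$, summed over the distinct values of $t_Q$, and define the tubes
\[
g_k(z)=w^{\beta-1}\,u\,\chi\Big(\frac uw\Big)\chi\Big(\frac{v-v_k}w\Big)\chi_b(t).
\]
For $d=2$ there is a single tube. The $g_k$ have disjoint supports of volume $O(w^{d-1})$, contained in the union of the sets $\{\|z-z_Q\|_\infty\leq b/4\}$.

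Let the $\theta_k$ be uniform on $[-1,1]$. For each cube let $P_Q$ be a polynomial of degree at most $J$ whose coefficients have density $\cos^2(\pi x/2)$ on $[-1,1]$. All these variables are independent of each other and of the design. Set
\[
r=r_1+c_0\sum_k\theta_kg_k+c_0\,b^\beta\sum_Q(\chi P_Q)\Big(\frac{z-z_Q}b\Big).
\]
The derivatives of order $j$ of the two sums are $O(w^{\beta-j})$ and $O(b^{\beta-j})$ for each $j$. So $r\in\Rc$ if the constant $c_0$ is small and $n$ is large. All probabilities below include this prior.

\medskip
{\bf Step 3: the destinations depend on $\theta$.} If $\|v-v_k\|_\infty\leq w/4$, then \eqref{exit} reads
\[
u_{\rm out}=u+\theta_kG(v)+Z(v)+O(b^{2\beta-3}),
\]
where
\[
G(v)=c_0w^{\beta-1}\int_0^{s_0}\chi_b(t)\frac{\|\nabla u\|^2}{\|\nabla r_1\|^2}(t,v,0)\,dt\asymp w^{\beta-1}.
\]
The term $Z(v)$ is a sum of $O(1/b)$ independent centered contributions of cubes, each of size $O(b^\beta)$, so $\E Z(v)^2\leq Cb^{2\beta-1}$. Since $2\beta-3\geq\beta-1/2$, both $Z(v)$ and the remainder are $o_P(w^{\beta-1})$ by \eqref{choice}. Let
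\[
\mathcal Q=\bigcup_k\{-s_0\leq t<0,\ \|v-v_k\|_\infty\leq w/4,\ |u|\leq G(v)\},
\]
a set of volume $\asymp w^{\beta-1}$. For $x\in\mathcal Q$, let $k(x)$ be its tube and $\vartheta(x)=-u/G(v)\in[-1,1]$ its threshold. Then, uniformly over $x\in\mathcal Q$,
\begin{equation}\label{label}
\P\big(m_r(x)=m_{\operatorname{sign}(\theta_{k(x)}-\vartheta(x))}\big)\to1.
\end{equation}

\medskip
{\bf Step 4: the responses hide $\theta_k$.} Condition on which design points lie in $\mathcal Q$, and on their positions. The other points are i.i.d.\ with a bounded density. Given the whole design and $\theta$, the responses in different cubes are independent, and those outside the cubes do not depend on $\theta$.

Suppose that $Q$ contains between $1$ and $J+1$ design points, with rescaled coordinates $\zeta_i=(z(X_i)-z_Q)/b$. The polynomial
\[
q(\zeta)=b^{-\beta}\sum_ig_k(X_i)\prod_{l\neq i}\frac{\langle\zeta-\zeta_l,\zeta_i-\zeta_l\rangle}{\|\zeta_i-\zeta_l\|^2}
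\]
has degree at most $J$. It satisfies $b^\beta(\chi q)(\zeta_i)=g_k(X_i)$, because $\chi(\zeta_i)=1$ whenever $g_k(X_i)\neq0$. Thus adding $s$ to $\theta_k$ has the same effect on the responses in $Q$ as adding $sq$ to $P_Q$. The coefficients of $P_Q$ have a density with a Lipschitz, compactly supported square root. So for $|s|\leq2$ the squared Hellinger distance between the two laws of these responses is at most
\[
C(1\wedge\|q\|^2)\leq C\|q\|^{2p}\leq C(w/b)^{2\beta p}\sum_{i:\,g_k(X_i)\neq0}\ \prod_{l\neq i}\|\zeta_i-\zeta_l\|^{-2p},
\]
where $\|q\|$ is the norm of the coefficient vector. For a cube with more than $J+1$ points, we use the bound $2$ if some $g_k(X_i)\neq0$, and $0$ otherwise. Let $H_k$ be the sum of these bounds over all cubes. It does not depend on $\theta$, and it bounds the squared Hellinger distance for the full response vector.

A given design point has $g_k(X_i)\neq0$ with probability $O(w^{d-1})$. Since $2p<2\leq d$, the function $\|\zeta\|^{-2p}$ is locally integrable. Hence, given $X_i$, the event that it has exactly $j\leq J$ companions in its cube contributes at most $(Cnb^d)^j$ to the expectation of the product. More than $J$ companions occur with probability at most $(Cnb^d)^{J+1}$. As $nb^d\to0$, \eqref{choice} gives
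\begin{equation}\label{hell}
\max_k\E H_k\leq Cnw^{d-1}\big[(w/b)^{2\beta p}+(nb^d)^{J+1}\big]\to0.
\end{equation}

\medskip
{\bf Step 5: conclusion.} Keep the conditioning of Step 4. Fix $M$, and take $x_1,\dots,x_M\in\mathcal Q$, which may be design points. Let $I$ be the set of their tubes. The thresholds belonging to tube $k\in I$ cut $[-1,1]$ into intervals; let $2\pi_k$ be the length of the longest.

Generate the responses with $\theta_k$ replaced by $0$ for $k\in I$. By \eqref{hell}, this changes the joint law of $\theta$ and the data by $o(1)$ in total variation, and it makes the data independent of $(\theta_k)_{k\in I}$. No output is within $\varrho$ of both $m_+$ and $m_-$. Together with \eqref{label} this yields, uniformly over the estimator and the points,
\begin{equation}\label{guess}
\P(\text{none of }x_1,\dots,x_M\text{ is mislabeled})\leq\prod_{k\in I}\pi_k+o(1).
\end{equation}

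With $M=1$, each $x\in\mathcal Q$ with $|\vartheta(x)|\leq1/2$ is mislabeled with probability at least $1/4-o(1)$. Hence $\E V\geq cn^{-a'}$ and $\E N\geq cn^{1-a'}$, which proves the two risk bounds.

If $a<1$, then $a'<1$, and $\mathcal Q$ contains at least $M$ design points with probability tending to one. Apply \eqref{guess} to the first $M$ of them. Given their coordinates $(t,v)$, their thresholds are independent, with densities bounded below on $[-1,1]$. So the $\pi_k$ are independent, with means bounded away from $1$, and the mean of $\pi_k$ is small when tube $k$ has many points. Either $|I|\geq\sqrt M$ or some tube has at least $\sqrt M$ points. In both cases $\E\prod_k\pi_k\to0$ as $M\to\infty$, uniformly in $n$. Thus $\P(N=0)\to0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{grid} and Proposition~\ref{planar}}

\begin{proof}[Proof of Theorem~\ref{grid}]
Use Step 1 above with $b=c_1n^{-1/d}$. We may translate $r_1$, together with its coordinates, by any vector in a fixed small ball. The slab has volume $O(b)$, so by averaging some translate contains at most $Cnb=Cc_1^db^{1-d}$ design points. There are $\asymp b^{1-d}$ cubes, so for small $c_1$ at most a quarter of them are occupied. Group the cubes into columns with a common $v_Q$. In at least half of the columns, at least half of the cubes are empty. For small $c_0$, the functions
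\[
r_\pm=r_1\pm c_0b^{\beta-1}u\sum_{Q\text{ empty}}\chi\Big(\frac{z-z_Q}b\Big)
\]
belong to $\Rc$ and produce the same data. If $\|v-v_Q\|_\infty\leq b/4$ for one of these columns, the integral in \eqref{exit} has sign $\pm$ and size at least $cb^{\beta-1}$, which dominates the remainder. So a set of volume at least $cb^{\beta-1}$ flows to $m_+$ under $r_+$ and to $m_-$ under $r_-$. Each of its points is mislabeled under at least one of the two.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{planar}]
By Theorem~\ref{lower} we may assume $\kappa<\gamma$. Mollify as before. The corresponding saddle $\sigma$ of $r_1$ has eigenvalues $-\lambda$ and $\kappa_1\lambda$, with $\kappa_1$ as close to $\kappa$ as we wish. A $C^2$ planar vector field is $C^1$-conjugate to its linear part near a hyperbolic equilibrium (Hartman, 1960). So there are $C^1$ coordinates $(s,y)$ in which the flow of $\nabla r_1$ is $\dot s=-\lambda s$, $\dot y=\kappa_1\lambda y$. On $\{s>0\}$ the function $F=ys^{\kappa_1}$ is conserved, and for small $y$ its sign determines the destination.

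Let $u$ be the signed distance to the smooth curve $\{y=0\}$, with the sign of $y$. Put $b=n^{-1/2}/\log n$, and let $x_b$ be the point of this curve with $s>0$ at distance $2b$ from $\sigma$. Define
\[
g=c_0b^{\beta-1}u\,\chi(\|x-x_b\|/b),\qquad r_\pm=r_1\pm g\in\Rc.
\]
With probability tending to one, the support of $g$ contains no design point.

Start a curve of $r_\pm$ with $s$ in a fixed small interval away from zero and $|F|\leq c_1b^{\beta-1+\kappa_1}$, where $c_1\leq1$. Since $\|\nabla g\|=O(b^{\beta-1})=o(b)$, the curve crosses the range $s\asymp b$ containing the support in time $\asymp1$, with $y=O(b^{\beta-1})$. During the crossing,
\[
\dot F=\pm\langle\nabla F,\nabla g\rangle=\pm c_0b^{\beta-1}s^{\kappa_1}\big(\chi\,\langle\nabla y,\nabla u\rangle+o(1)\big).
\]
Here $\langle\nabla y,\nabla u\rangle\geq c$, and $\chi=1$ for a time $\asymp1$. For small $c_1$, the final sign of $F$ is therefore $\pm$. So the destinations under $r_+$ and $r_-$ differ on a set of area $\asymp b^{\beta-1+\kappa_1}$, disjoint from the support of $g$. Under the uniform prior on $\{r_+,r_-\}$, each point of this set, whether a design point or not, is mislabeled with probability at least $1/2-o(1)$.
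\end{proof}

\subsection{Proof of Lemma~\ref{onestep}}

\begin{proof}
With the stated probability, every point of $\Omega$ is within $C\delta$ of some $X_i$ with $i\in I_1$, and $\|\wh f-f\|_\infty\leq Cn^{-1/(d+2)}\log n$ by Bernstein's inequality. Condition on such a first half. Sup norms are over $\Omega$.

Taylor's formula and the equivalence of norms on polynomials give $\|D^je\|_\infty\leq C(s^{-j}\|e\|_\infty+s^{\beta-j})$ for $0<s\leq1$ and $j=1,2$. Also $\|e\|_\infty\leq2\delta^\beta+C\delta\|De\|_\infty$. Taking $s$ to be a large multiple of $\delta$, we get
\[
\|D^je\|_\infty\leq C\delta^{\beta-j},\qquad j=0,1,2.
\]
In particular $\wt\ell\asymp\ell$, both flows preserve $\X$, and $\|\phi_t-\wt\phi_t\|\leq C\delta^{\beta-1}$ on $\X$ for $t\leq1$. Fix $z$, and write $h=h(z)$ and $\wt\ell=\wt\ell(z)$. Since $h^{\beta-1}=\delta^{\beta-1}(\delta/\wt\ell)^\gamma$, it suffices to bound each of the following three errors by $Ch^{\beta-1}$.

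\emph{Linearization.} Differentiating $t\mapsto\wt\phi_{1-t}(\phi_t(z))$ gives
\[
\phi_1(z)=\wt\phi_1(z)+\int_0^1D\wt\phi_{1-t}(\phi_t(z))\,\nabla e(\phi_t(z))\,dt.
\]
As $\beta\geq5/2$, the maps $D\wt\phi_{1-t}$ are uniformly bounded and $\frac12$-H\"older. Replacing $\phi_t$ by $\wt\phi_t$ in the integral thus costs $C\delta^{2\beta-3}+C\delta^{3(\beta-1)/2}\leq C\delta^{\beta-1/2}\leq Ch^{\beta-1}$.

\emph{Bias.} The mean of $\wh e_h$ is the convolution of $h^{-d}K(\cdot/h)$ with $e+e(f/\wh f-1)$. Hence on $\X$,
\[
\|\E\nabla\wh e_h-\nabla e\|\leq Ch^{\beta-1}+C\delta^\beta h^{-1}n^{-1/(d+2)}\log n.
\]
The last term is $o(h^{\beta-1})$, because $(h/\delta)^\beta\geq c\delta^{\beta/(2\beta+d-1)}$ and $\frac{\beta}{d(2\beta+d-1)}<\frac1{2d}\leq\frac1{d+2}$.

\emph{Fluctuation.} The curve $(\wt\phi_t(z))_{0\leq t\leq1}$ spends time at most $Ch/\wt\ell$ in any ball of radius $h$. This is trivial if $\wt\ell=\delta=h$. Otherwise its speed is $\asymp\wt\ell\geq h$, so $\wt r$ increases along it at rate at least $c\wt\ell^{\,2}$, and varies by at most $Ch\wt\ell$ on such a ball if the curve meets it.

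The residuals $Y_i-\wt r(X_i)$ are $O(\delta^\beta)$. Hence the integral in \eqref{step} is an average of i.i.d.\ vectors $W_i$ with
\[
\|W_i\|\leq C\delta^\beta h^{-d}/\wt\ell,\qquad\E\|W_i\|\leq C\delta^\beta/h.
\]
We have $\log^2n/n=\delta^d$, and $\delta^{2\beta+d}/\wt\ell=h^{2\beta+d-1}$ by \eqref{bandwidth}. By Bernstein's inequality, outside probability $Ce^{-\log^2n}$ the average is within
\[
C\big(\delta^{2\beta+d}h^{-d-1}/\wt\ell\big)^{1/2}+C\delta^{\beta+d}h^{-d}/\wt\ell=Ch^{\beta-1}\big(1+(h/\delta)^\beta\big)\leq Ch^{\beta-1}
\]
of its mean. Finally, $W_i$ is $\frac12$-H\"older in $z$ with a constant polynomial in $n$. A union bound over a grid of polynomial size makes the estimate uniform in $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

We need to know that few points linger near critical points other than the modes. The next proposition is in the spirit of the volume lemma of Bowen and Ruelle (1975), and is proved in the appendix.

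\begin{proposition}\label{volume}
Assume {\bf M}. Let $\psi\geq0$ be bounded and continuous on $\R^d$, vanish near the modes of $r_0$ in $\X$, and satisfy $\psi(\sigma)<\Lambda(\sigma)$ at its other critical points in $\X$. Put $\Psi_r(x)=\int_0^\infty\psi(\phi_t(x))\,dt$. Let $\X'$ be $\X$ with fixed neighborhoods of the local minima of $r_0$ removed. Then, for small $\eta$ and all $r\in\Rc$,
\[
\int_\X e^{\Psi_r}\,dx\leq C,\qquad\int_{\X'}\|\nabla r\|^{-1/2}e^{\Psi_r}\,dx\leq C.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix $p\in(0,1)$ and put $\Delta=\delta^{\beta-1+\gamma_*}$. Call $(z_j)$ a \emph{pseudo-orbit} if $z_0\in\X$ and
\[
\|z_{j+1}-\phi_1(z_j)\|\leq C_1\Delta\,\ell(z_j)^{-\gamma_*}\quad\text{for all }j.
\]
These errors are $O(\delta^{\beta-1})=o(\delta)$. Since the gradient points inward, pseudo-orbits stay in $\X$. True orbits are pseudo-orbits, and on the event of Lemma~\ref{onestep} so are all runs of the algorithm.

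Fix a small $\varrho'<\varrho/4$. The ball of radius $2\varrho'$ about a mode of $r_0$ is called a \emph{trap}. For small $\eta$ and large $n$, each trap contains one mode of $r$, lies in its basin, and is never left by a pseudo-orbit. The concentric \emph{inner ball} of radius $\varrho'$ is forward invariant.

We will find a deterministic set of volume at most $C\Delta^p$, depending on $r$, such that every pseudo-orbit starting outside it reaches the correct trap within $\log^2n$ steps. This gives $\E V\leq C\Delta^p$ and $\E N\leq Cn\Delta^p$, and the theorem follows by taking $p$ close to $1$.

\medskip
{\bf Step 1: growth of errors.} Let $\mu=\max\{\lambda_1,-\gamma_*\lambda_d,0\}$. By \eqref{kappa}, $\mu\leq\Lambda$ at every critical point of $r_0$ other than a mode. Choose $\iota>0$ with $p(\mu+2\iota)<\Lambda$ at these points. Choose a bounded continuous $\psi_1\geq0$ that equals $\mu+2\iota$ outside the inner balls and vanishes near the modes. Put $A(x)=\int_0^\infty\psi_1(\phi_t(x))\,dt$. Proposition~\ref{volume} applies with $\Psi_r=pA$.

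Suppose $A(x)<\infty$. Let $x_j=\phi_j(x)$ and $\mu_j=\int_j^{j+1}\mu(\phi_t(x))\,dt$, and let $j_*$ be the first $j$ with $x_j$ in an inner ball. Then
\begin{equation}\label{budget}
\sum_{j<j_*}(\mu_j+2\iota)\leq A(x)+C.
\end{equation}
Under the flow, tangent vectors grow at a rate at most the largest eigenvalue of $\nabla^2r$, and $\|\nabla r\|$ grows at a rate at least the smallest one. So, for small $\eta$ and large $n$, there is $c_1\in(0,\varrho')$ such that $\|z_j-x_j\|\leq c_1$ implies
\[
\|\phi_1(z_j)-x_{j+1}\|\leq e^{\mu_j+\iota}\|z_j-x_j\|,\qquad\ell(z_{j+1})^{-\gamma_*}\leq e^{\mu_j+\iota}\ell(z_j)^{-\gamma_*}.
\]
For the second bound we also used $\mu_j\geq0$, and that an error $o(\delta)$ changes $\ell$ by a factor $1+o(1)$. By induction, as long as the previous distances are at most $c_1$,
\[
\|z_j-x_j\|\leq\big(\|z_0-x\|+C_1j\Delta\,\ell(z_0)^{-\gamma_*}\big)\exp\sum_{i<j}(\mu_i+\iota).
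\]
Now use $j\leq Ce^{\iota j}$ and \eqref{budget}. We obtain $c_2>0$ such that, if
\begin{equation}\label{safe}
\big(\|z_0-x\|+\Delta\,\ell(z_0)^{-\gamma_*}\big)e^{A(x)}\leq c_2,
\end{equation}
then the pseudo-orbit enters the trap containing $m_r(x)$ within $j_*\leq C\log n$ steps.

Take $z_0=x$. Since $p\gamma_*<1/2$, Proposition~\ref{volume} and Markov's inequality show that \eqref{safe} fails on a subset of $\X'$ of volume at most $C\Delta^p$. It remains to treat starting points near a local minimum.

\medskip
{\bf Step 2: leaving a minimum.} Let $\sigma$ be a local minimum of $r$, and let $U$ be a small ball of fixed radius $\rho_0$ about it. We may assume that $\nabla^2r\succeq\lambda I$, with a fixed $\lambda>0$, on a concentric ball containing $\phi_3(U)$. There the backward flow contracts distances by the factor $e^{-\lambda t}$.

Discard the ball of radius $C_2\delta^{\beta-1}$ about $\sigma$, where $C_2$ is large. Its volume is $O(\Delta)$. Cover the rest of $B(\sigma,\rho_0/2)$ by dyadic shells $\rho\leq\|x-\sigma\|\leq2\rho$. For a pseudo-orbit starting at a point $x$ of such a shell, $\|z_j-\sigma\|$ grows geometrically until the first step $k\leq C\log n$ with $z_k\notin U$. Put $x'=\phi_{-k}(z_k)$. Pulling each error back to time zero gives
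\[
\|x'-x\|\leq\sum_{j<k}e^{-\lambda(j+1)}\|z_{j+1}-\phi_1(z_j)\|\leq C\Delta(\rho\vee\delta)^{-\gamma_*}=:\tau.
\]
We have $c\Delta\leq\tau\leq\rho/2$ if $C_2$ is large. Also $z_k=\phi_s(y)$ for some $y\in\partial U$ and $0\leq s\leq2$.

\medskip
{\bf Step 3: the exceptional directions.} Call $y\in\partial U$ \emph{regular} if all pseudo-orbits starting on $\{\phi_s(y):0\leq s\leq2\}$ reach one and the same trap within $\frac12\log^2n$ steps. A regular point lies in the basin containing that trap. Let $\mathcal B$ be the set of the other points of $\partial U$, and $\mathcal B^-$ the union of their backward orbits.

If $x$ is at distance more than $\tau$ from $\mathcal B^-$, the segment $[x,x']$ is covered by basins. These are open and disjoint, so $x$ and $x'$ have the same destination. The orbit of $x'$ leaves $U$ at a regular point, so the pseudo-orbit from $x$ reaches the correct trap in time.

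If $y'\in\partial U$ is within $\tau$ of some $y\in\mathcal B$, then $e^{A(y')}\geq c/\tau$. Indeed, otherwise \eqref{safe} would hold for the pairs $(x,z_0)=(\phi_s(y'),\phi_s(y))$, and $y$ would be regular. As $A$ does not increase along the flow, integration over $\phi_{[-1,0]}(\partial U)$ gives $\int_{\partial U}e^{pA}\leq C\int_Ue^{pA}\leq C$. Hence such points $y'$ fill an area at most $C\tau^p$, and $\mathcal B$ is covered by at most $C\tau^{p-d+1}$ balls of radius $2\tau$ centered on $\partial U$.

By contraction, $\mathcal B^-$ lies within $2\tau$ of the backward orbits of these centers. Each of them meets $B(\sigma,4\rho)$ in an arc of length at most $C\rho$. So the part of the shell within $\tau$ of $\mathcal B^-$ has volume at most
\[
C\tau^{p-d+1}\cdot\rho\,\tau^{d-1}\leq C\rho^{1/2}\Delta^p.
\]
Summing over the shells and the minima completes the proof.
\end{proof}

\section{Appendix}

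\subsection{Proof of Proposition~\ref{volume}}

\begin{proof}
Write $\phi^0_t$ for the flow of $\nabla r_0$. Stable and unstable manifolds refer to this flow, and $T_x$ is the tangent space at $x$ of the stable manifold through $x$. For a critical point $\sigma$, let $E_\sigma$ be the span of the eigenvectors of $\nabla^2r_0(\sigma)$ with positive eigenvalues. We use two standard facts.
\begin{itemize}
\item[(F1)] If $x$ flows to $\sigma$ and $E\oplus T_x=\R^d$, then $D\phi_t^0(x)E\to E_\sigma$ as $t\to\infty$. This is the inclination lemma.
\item[(F2)] At a point $y$ of an unstable manifold, a vector $v$ is tangent to that manifold if $D\phi^0_{-j}(y)v$ stays bounded as $j\to\infty$.
\end{itemize}

Let $E$ be a subspace of dimension $k$. A Borel set $S$ is \emph{$(E,\omega)$-flat} if $\operatorname{dist}(y-y',E)\leq\omega\|y-y'\|$ for all $y,y'\in S$. For $\omega<1$, such a set is a Lipschitz graph over a subset of $E$. Call $(x,E)$ \emph{good} if there are $\omega>0$ and $C$ such that
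\[
\int_Se^{\Psi_r}\,d\Hm^k\leq C
\]
whenever $\|r-r_0\|_{C^2}\leq\omega$ and $S\subset B(x,\omega)$ is $(E,\omega)$-flat. Here $\Hm^k$ is Hausdorff measure. Goodness has three properties.
\begin{itemize}
\item[(i)] It is an open condition on $(x,E)$.
\item[(ii)] If $(\phi^0_t(x),D\phi^0_t(x)E)$ is good for some $t\geq0$, so is $(x,E)$. Indeed, for small $\omega$ the bi-Lipschitz map $\phi_t$ sends the sets to be tested at $x$ to sets allowed at $\phi_t^0(x)$, and $\Psi_r\leq Ct+\Psi_r\circ\phi_t$.
\item[(iii)] If $(x,E)$ is good and $E\subset E'$, so is $(x,E')$. Indeed, the part of an $(E',\omega)$-flat set above a translate of $E$ in $E'$ is $(E,\omega)$-flat, and Fubini's theorem applies.
\end{itemize}

We claim that $(x,E)$ is good whenever $x\in\X$ and $E+T_x=\R^d$. We argue by induction on the destination $\sigma$ of $x$, in decreasing order of $r_0(\sigma)$. By (F1) and (i)--(iii), it suffices to show that $(\sigma,E_\sigma)$ is good. If $\sigma$ is a mode this is clear, since $\Psi_r=0$ near it.

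Otherwise, let $k=\dim E_\sigma$, let $\Pi$ be the orthogonal projection onto $E_\sigma$, and define the cone $\mathcal K=\{v:\|v-\Pi v\|\leq\|\Pi v\|\}$. Fix $\iota>0$ with $\psi(\sigma)<\Lambda(\sigma)-2\iota$. On a small closed ball $U$ about $\sigma$, and for small $\omega$, the matrix $D\phi_1$ is as close as we wish to $\exp\nabla^2r_0(\sigma)$. We can therefore arrange the following.
\begin{itemize}
\item On $U$, the matrix $D\phi_1$ preserves $\mathcal K$ and increases $\|\Pi v\|$ for $v\in\mathcal K$.
\item If all chords of $S\subset U$ lie in $\mathcal K$, the same holds for $\phi_1(S)$, and $\Hm^k(\Pi\phi_1(S))\geq e^{\Lambda(\sigma)-\iota}\Hm^k(\Pi S)$.
\item For $y\in U$, we have $\int_0^1\psi(\phi_t(y))\,dt\leq\Lambda(\sigma)-2\iota$.
\end{itemize}
Let $S\subset B(\sigma,\omega)$ be $(E_\sigma,\omega)$-flat. Let $S_j$ consist of its points whose iterates under $\phi_1$ first leave $U$ at step $j$. By the expansion of volume, the points that never leave form an $\Hm^k$-null set, and
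\begin{equation}\label{geom}
\int_{S_j}e^{\Psi_r}\,d\Hm^k\leq Ce^{-\iota j}\int_{\phi_j(S_j)}e^{\Psi_r}\,d\Hm^k.
\end{equation}
It remains to bound the last integral uniformly.

As $\omega\to0$, the least $j$ with $S_j\neq\emptyset$ tends to infinity. So the sets $\phi_j(S_j)$ can accumulate only on the compact set
\[
\mathcal F=\{y\notin\operatorname{int}U:\ \phi^0_{-i}(y)\in U\text{ for all integers }i\geq1\},
\]
which lies in the unstable manifold of $\sigma$. Let $E^y$ be the tangent space of this manifold at $y\in\mathcal F$. The destination of $y$ is higher than $\sigma$, and $E^y+T_y=\R^d$ by {\bf M}. By induction $(y,E^y)$ is good, with some parameter $\omega_y$.

There is $\omega'_y\in(0,\omega_y]$ such that all the sets $\phi_j(S_j)\cap B(y,\omega_y')$ are $(E^y,\omega_y)$-flat when $\omega\leq\omega'_y$. If not, letting $\omega\to0$, we would find chords of these sets whose ends tend to $y$ and whose directions tend to a unit vector $v\notin E^y$. Their preimages under $\phi_i$, $i\leq j$, are chords in $\mathcal K$. In the limit, $D\phi^0_{-i}(y)v\in\mathcal K$ for all $i$. These vectors are then bounded, contradicting (F2).

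Finitely many of the open balls $B(y,\omega'_y)$ cover $\mathcal F$, and for small $\omega$ they cover every $\phi_j(S_j)$. So the last integral in \eqref{geom} is bounded, and summing over $j$ proves the claim.

The claim with $E=\R^d$ and the compactness of $\X$ give the first bound of the proposition. For the second, only neighborhoods of modes and saddles matter. Near such a point $\sigma$ we have $\|\nabla r(x)\|\geq c\|x-\sigma_r\|$, where $\sigma_r$ is the nearby critical point of $r$. Slice the neighborhood by translates of $E_\sigma$. On each slice the integral of $e^{\Psi_r}$ is bounded, and $\|x-\sigma_r\|$ is at least the distance from $\sigma_r$ to the slice. Since $\dim E_\sigma<d$, this distance to the power $-1/2$ is integrable over the slices.
\end{proof}

\end{document}
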